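# Iterative Regularization with the Hinge Loss: Low Noise and Low Capacity Save No Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low noise and a small hypothesis space reduce the number of examples needed for learning. We ask whether they also reduce the number of iterations needed by the early stopped subgradient method, and show that for the hinge loss they do not. With approximation exponent $\beta$, excess risk $\delta$ requires order $\delta^{-1-1/\beta}$ iterations on a problem with three inputs in the plane. This holds for every sequence of step sizes, even one chosen with full knowledge of the problem and the sample. The same order suffices without any noise or capacity assumption. For polynomially decaying step sizes we determine the worst-case learning curve of the last iterate up to constants. It contains a logarithm that persists under Massart noise and polylogarithmic entropy.

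## 1 Introduction

An iterative learning algorithm spends two resources, examples and iterations. Learning theory describes in detail which properties of a problem save examples. The main ones are a small approximation error, a hypothesis space of low capacity, and labels whose conditional probabilities stay away from $1/2$. Less is known about which properties save iterations.

Lin, Rosasco and Zhou [1] analyzed the subgradient method in a reproducing kernel Hilbert space, regularized only by early stopping. They split the excess risk into approximation, sample and computational errors. Their noise and capacity exponents improve the sample error, but neither enters the computational error. It is natural to ask whether they should.

There are reasons to expect so. The classical lower bound for nonsmooth optimization [2] uses a new dimension at each step, which low capacity forbids. The lower bounds for the last iterate [3, 4, 5] use many large subgradients in independent directions, which the empirical risk of a kernel machine cannot have. Moreover, low noise makes the hinge risk grow linearly away from its minimizer, and such growth often speeds up subgradient methods [6].

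We show that the answer is nevertheless negative. First, we find the exact order of the number of iterations under the best possible step sizes. The worst case already occurs for three inputs in the plane with bounded noise. Second, for the step sizes of [1], we find the exact order of the excess risk of the last iterate as a function of the stopping time and the sample size. Low noise and low capacity do not remove even the logarithm from its computational part.

Section 2 recalls the algorithm, and Section 3 states and discusses the results. Section 4 studies the computational error. Section 5 treats the sample error and completes the proofs.

## 2 Learning Algorithm

### 2.1 Problem Statement

Let $\rho$ be a probability measure on $X\times\{\pm1\}$, and let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from it. Write $a_\pm=\max\{\pm a,0\}$. For the hinge loss $V(y,a)=(1-ya)_+$, put
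$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{j=1}^mV(y_j,f(x_j)).$$
Let $\mathcal R(f)$ be the misclassification risk of $\operatorname{sign}f$, with $\operatorname{sign}0=1$. The Bayes rule minimizes both $\mathcal E$ and $\mathcal R$. We denote the minima by $\mathcal E^*$ and $\mathcal R^*$, and recall that $\mathcal R(f)-\mathcal R^*\le\mathcal E(f)-\mathcal E^*$.

A *problem* is a pair $(K,\rho)$, where $K$ is a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H_K$.

### 2.2 The Subgradient Iteration

Given step sizes $\eta_t\ge0$, the algorithm of [1] is
$$f_1=0,\qquad f_{t+1}=f_t-\frac{\eta_t}m\sum_{j=1}^mV'_-(y_j,f_t(x_j))K_{x_j},\tag{2.1}$$
where $V'_-$ is the left derivative in the second argument. For a stopping time $T$ we write
$$s=\sum_{t\le T}\eta_t,\qquad Q=\sum_{t\le T}\eta_t^2,\qquad a_T=\frac1s\sum_{t\le T}\eta_tf_t.$$
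All our examples use the linear kernel, and we identify $f=\langle w,\cdot\rangle$ with $w$.

## 3 Main Results with Discussions

### 3.1 Assumptions

**Assumption 3.1.** We have $K(x,x)\le1$ and, for some $\beta\in(0,1]$,
$$\mathcal D(\lambda):=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_K^2\}\le8\lambda^\beta\qquad\text{for all }\lambda>0.$$

Let $\mathcal P_\beta$ be the class of these problems. Since $\mathcal D\le1$, only $\lambda\le1$ matters. Any larger constant could replace $8$.

**Assumption 3.2.** Almost everywhere $|2\rho(1|x)-1|\ge1/51$. The covering numbers of the unit ball $B_1$ of $\mathcal H_K$ satisfy
$$\log\mathcal N(B_1,\varepsilon,\|\cdot\|_\infty)\le2\log^2(3/\varepsilon),\qquad0<\varepsilon\le1.$$

Let $\mathcal P_\beta^\circ$ be the class of problems satisfying both assumptions. The noise condition is Massart's, and gives the variance bound of [1] with the best exponent $\tau=1$. The covering bound gives the capacity condition of [1] with every exponent $\zeta>0$.

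### 3.2 Lower Bounds for Arbitrary Step Sizes

**Theorem 3.3.** There are absolute constants $c,\delta_0>0$ with the following property. Let $\beta\in(0,1]$, $0<\delta\le\delta_0$ and $T\le\delta^{-1-1/\beta}/10$.

(i) There is a problem in $\mathcal P_\beta^\circ$ with three inputs in $\mathbb R^2$ such that, with probability at least $1-10e^{-cm}$, simultaneously for all nonnegative step sizes,
$$\min_{t\le T}\mathcal E(f_t)-\mathcal E^*\ge\delta/200.$$

(ii) There is a problem in $\mathcal P_\beta^\circ$ with four inputs in $\mathbb R^2$ such that, with probability at least $0.9-10e^{-cm}$, simultaneously for all step sizes in $[0,1]$ and all convex combinations $g$ of $f_1,\dots,f_T$,
$$\mathcal R(g)-\mathcal R^*\ge c\delta.$$

Part (i) covers line searches, Polyak steps, cyclic schedules, occasional long steps and all data-dependent stopping rules. On the same event, empirical risk minimization has zero excess risk. Part (ii) shows that the obstruction also affects averages and the classifier itself. The proof uses the one-sided derivative prescribed in (2.1), and makes no claim about other choices of subgradient at a kink.

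The order is exact. Take $\eta_t=\delta$, $T=\lceil\delta^{-1-1/\beta}\rceil$ and $m\ge T$. By (5.1) below, both $\mathcal E(a_T)-\mathcal E^*$ and $\min_{t\le T}\mathcal E(f_t)-\mathcal E^*$ then have expectation $O(\delta)$ throughout $\mathcal P_\beta$.

At an arbitrarily small cost in the exponent, one problem serves for all times.

**Corollary 3.4.** Let $0<\beta<1$ and $0<\iota\le1/3$. There is a problem with $K(x,x)\le1$, $\mathcal D(\lambda)=O(\lambda^\beta)$, Massart noise and geometrically decaying kernel eigenvalues, for which the following holds with some $c>0$. With probability tending to one as $m\to\infty$, for all nonnegative step sizes and all $t\ge1$,
$$\mathcal E(f_t)-\mathcal E^*\ge c\,t^{-(1+\iota)\beta/(1+\beta)}.$$

### 3.3 Finite Sample Bounds for Decaying Step Sizes

In this subsection $\eta_t=\eta_1t^{-\theta}$, with $0<\eta_1\le1$ and $0<\theta<1$. Constants may depend on $\eta_1,\theta,\beta$.

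**Theorem 3.5.** Let $\theta\le1/2$. There are $c,\sigma>0$ such that for every large $T$ some problem, belonging to every class $\mathcal P_\beta^\circ$, has the following property. For each $m\ge\sqrt T$, with probability at least $1-T^{-\sigma}$,
$$\mathcal E(f_T)-\mathcal E^*\ge c\,T^{-\theta}\log T.$$
If $\theta<1/2$, the same bound holds for $\mathcal R(f_T)-\mathcal R^*$.

This is the main ingredient of the learning curve.

**Theorem 3.6.** For all $m,T\ge2$ with $T^{1-\theta}\le m$,
$$\sup_{\mathcal P_\beta}\mathbb E[\mathcal E(f_T)-\mathcal E^*]\asymp T^{-\beta(1-\theta)}+T^{-\theta}\log T+\frac{T^{1-\theta}}m.$$
For $T\le m$, the supremum over $\mathcal P_\beta^\circ$ has the same order.

**Corollary 3.7.** As $m\to\infty$, the best stopping time fixed in advance gives
$$\inf_{T\ge2}\sup_{\mathcal P_\beta}\mathbb E[\mathcal E(f_T)-\mathcal E^*]\asymp
\begin{cases}m^{-\beta/(1+\beta)},&\theta>\frac\beta{1+\beta},\\[2pt] m^{-\theta}(\log m)^{1-\theta},&\theta\le\frac\beta{1+\beta}.\end{cases}$$

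Tikhonov regularization attains $m^{-\beta/(1+\beta)}$ on $\mathcal P_\beta$, by stability [7]. The last iterate therefore attains this rate exactly when $\theta>\beta/(1+\beta)$. For $\beta=1$, the customary steps $t^{-1/2}$ just fail, and give $\sqrt{(\log m)/m}$. For $\theta<1/2$, the bound (5.1) for $a_T$ has no logarithm. In the second regime, the average then has a strictly better worst-case rate than the last iterate.

### 3.4 Comparison with Earlier Results

For general convex Lipschitz functions, Harvey, Liaw, Plan and Randhawa [3] proved that the last iterate loses a logarithm. Zamani and Glineur [4] found exact constants for constant steps, and Kornowski and Shamir [8] treated step sizes that do not depend on the horizon. The construction closest to Theorem 3.5 is that of Beretta, Cesari, Colomboni and Paudice [5]. It obtains the logarithm in dimension $O(\log T)$ through stages of geometrically decreasing length, a feature that ours shares.

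These examples do not transfer to (2.1). If $g_i$ are subgradients of $\mathcal E_{\mathbf z}$ and $\phi_i$ are orthonormal in $\mathcal H_K$, then
$$\sum_i\langle g_i,\phi_i\rangle_K^2\le\frac1m\sum_j\sum_i\phi_i(x_j)^2\le1.$$
The example in [5] has order $\log T$ orthogonal subgradients of nearly unit length, and scaling it to satisfy this inequality removes the logarithm. We instead reuse a single oscillating direction in all stages. Our construction also withstands sampling and bounds the population risk.

The lower bound in Theorem 3.3 cannot come from oracle complexity, because cutting planes solve planar problems with logarithmically many subgradients [2]. Wolfe [9] and Asl and Overton [10] gave low-dimensional examples that defeat particular line searches. We know of no earlier planar example forcing the full rate $T^{-1/2}$ on all step sizes at once.

Our upper bounds combine known arguments. They use suffix averages as in [11, 1], and the comparison with the population iteration due to Amir, Livni and Srebro [12]. For constant steps, [12] already gives the bound on $a_T$ up to logarithms. The contribution here lies in the lower bounds.

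### 3.5 Error Decomposition

For a fixed $f\in\mathcal H_K$ we use the decomposition of [1] in expectation:
$$\mathbb E[\mathcal E(f_t)-\mathcal E^*]=\mathbb E[\mathcal E_{\mathbf z}(f_t)-\mathcal E_{\mathbf z}(f)]+\mathbb E[\mathcal E(f_t)-\mathcal E_{\mathbf z}(f_t)]+\mathcal E(f)-\mathcal E^*.\tag{3.1}$$
For the lower bounds we follow the iteration directly, on samples whose frequencies are close to the true probabilities.

## 4 Computational Error

### 4.1 Computational Error for Arbitrary Step Sizes

Let $c_0,\delta_0\le1/100$ be small absolute constants. For $\delta\le\delta_0$ put
$$R=\delta^{(1-1/\beta)/2}\ge1,\qquad\epsilon=\delta/R,\qquad x^i=\tfrac12(1-i\delta,\ i\epsilon),\quad i=-1,0,1.$$
Thus $\epsilon^2=\delta^{1+1/\beta}$. The three-point problem has the following probabilities.

| | $x^{-1}$ | $x^0$ | $x^1$ |
|---|---|---|---|
| $y=1$ | 0.67 | 0.24 | 0.02 |
| $y=-1$ | 0 | 0.06 | 0.01 |

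The four-point problem adds $x^\dagger=\frac14(1,-3/R)$, with label $-1$ and probability $c_0\delta/10$, and rescales the other probabilities.

In both problems $w_*=(2,2R)$ represents the Bayes rule, while $(2,0)$ has excess risk at most $2\delta$. Hence
$$\mathcal D(\lambda)\le\min\{8\lambda\delta^{1-1/\beta},\ 2\delta+4\lambda\}\le8\lambda^\beta\qquad(\lambda\le1),\tag{4.1}$$
as one sees by comparing $\lambda^\beta$ with $\delta$. Assumption 3.2 is immediate in dimension two.

Write $w=w_*+2(r,-v)$, so that $(r_1,v_1)=(-1,R)$ and
$$\langle w,x^i\rangle=1+r-i(\delta r+\epsilon v).\tag{4.2}$$
In the three-point problem, the inputs $x^0$ and $x^1$ give
$$100(\mathcal E(w)-\mathcal E^*)\ge6|r|+|(1-\delta)r-\epsilon v|\ge5|r|+\epsilon|v|.\tag{4.3}$$

A step can decrease $v$ only if it starts in a narrow wedge around $r=0$. A long step leaves the wedge, and the return undoes its progress. The following potential makes this precise:
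$$\Gamma=v+\epsilon\psi(r),\qquad\psi(r)=\tfrac18r_++\tfrac35r_-.$$
Call a sample *regular* if the five nonzero entries of the table are within $c_0$ of the corresponding frequencies, and $x^\dagger$ has frequency at most $c_0\delta$.

**Lemma 4.1.** For a regular sample and any nonnegative step sizes,
$$\Gamma_t\ge(1-2\epsilon^2)^{t-1}R.$$
Moreover, $r_{t+1}\ge r_t$ if $r_t\le0$, and $r_{t+1}\le r_t$ if $r_t>0$.

*Proof.* We have $\Gamma_1\ge R$. Consider a step of size $\eta>0$ from a point with $\Gamma>0$, and let $A=\{i:\langle w,x^i\rangle>1\}$.

Suppose that $A$ is neither empty nor full. Then (4.2) gives $|r|\le|\delta r+\epsilon v|$, so $|r|\le2\epsilon|v|$. Since $\Gamma>0$, this forces $v>0$ and $\delta r+\epsilon v>0$. Thus $A$ is $\{-1\}$ or $\{-1,0\}$.

Let $q_i=m^{-1}\sum_{j:x_j=x^i}V'_-(y_j,\langle w,x^i\rangle)$. Apart from the contribution of $x^\dagger$, the increments are
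$$\Delta r=-\frac\eta4\sum_i(1-i\delta)q_i,\qquad\Delta v=\frac{\eta\epsilon}4(q_1-q_{-1}).$$
With exact frequencies, and with $1-i\delta$ replaced by $1$, we obtain the following table. The ratio in it is $\Delta v/(\epsilon|\Delta r|)$.

| $A$ | $100(q_{-1},q_0,q_1)$ | sign of $\Delta r$ | ratio at least | bound used |
|---|---|---|---|---|
| $\emptyset$ | $(-67,\ -24\text{ or }{-18},\ -2\text{ or }{-1})$ | $+$ | $65/93$ | $3/5$ |
| $\{-1\}$ | $(0,\ -24\text{ or }{-18},\ -2\text{ or }{-1})$ | $+$ | $-1/10$ | $-1/8$ |
| $\{-1,0\}$ | $(0,\ 6,\ -2\text{ or }{-1})$ | $-$ | $-1/2$ | $-3/5$ |
| $\{-1,0,1\}$ | $(0,\ 6,\ 1)$ | $-$ | $1/7$ | $1/8$ |

In every row $|\sum_iq_i|\ge0.04$. The point $x^\dagger$ changes $\Delta r$ by at most $\eta c_0$ and $\Delta v$ by at most $\eta\epsilon c_0$. The true ratios therefore differ from the idealized ones by $O(c_0+\delta_0)$. We fix $c_0,\delta_0$ so that the signs and the last column remain valid.

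In the first and last rows, $\Delta v\ge\epsilon\psi(-\Delta r)$. Since $\psi$ is subadditive, $\Gamma$ does not decrease. In the middle rows, $\Delta v\ge-\epsilon\psi(\Delta r)$, and subadditivity gives
$$\Gamma+\Delta\Gamma\ge v-\epsilon\psi(-r)\ge\Gamma-\epsilon|r|\ge\Gamma-2\epsilon^2v\ge(1-2\epsilon^2)\Gamma.$$
The first claim follows by induction. The second follows because $0\in A$ exactly when $r>0$. ∎

### 4.2 A Hard Problem for the Last Iterate

We first describe the mechanism. A fast coordinate $r$ has two cycles of period two. One pushes a slow quantity $u=v_0-v_1+v_2-\cdots$ upward, and the other pushes it downward. The cycle changes when $u$ reaches $18$ or $16$. Each swing of $u$ raises one more coordinate $v_k$, so quickly that the earlier ones have no time to fall. Each raised coordinate costs order $\eta_T$ in risk. The decay of the step size starts the first swing at a prescribed time.

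**Parameters.** Let $\theta\le1/2$ and let $T$ be large. Put $\vartheta=\theta$ if $\theta<1/2$, and $\vartheta=1/4$ otherwise. Define
$$\sigma=\tfrac1{10}\min\{\vartheta,\tfrac12-\vartheta\},\qquad\xi=T^{-4\sigma},\qquad n=\Big\lfloor\frac{\sigma\log T}{\log10^4}\Big\rfloor,\qquad\ell_k=100^kT^{\sigma-1/2},$$
$$N_j=\frac2{\sum_{k=0}^j(2-(-1)^{j-k})\ell_k^2},\qquad t_0=T-\Big\lfloor\sum_{j=1}^{n-1}N_j+\frac{N_n}2\Big\rfloor,$$
$$h_t=\eta_t/\eta_{t_0},\qquad\gamma=\eta_{t_0}/400,\qquad\mu=\gamma^{\vartheta/\theta}\ge\gamma.$$
Since $\mu\asymp T^{-\vartheta}$ and $\ell_n/\ell_0\le T^{\sigma/2}$, we have
$$\begin{gathered}1.99\le\ell_j^2N_j\le2,\qquad\sum_{j=1}^nN_j\le\sqrt\xi\,T,\qquad N_n\ge T^{1-3\sigma},\\ n\mu+\ell_n^2=o(\xi\ell_0/\ell_n),\qquad\ell_n/\mu=o(2^{-n}),\qquad\sqrt{T\log T}/\ell_0=o(T).\end{gathered}\tag{4.4}$$
We follow the iteration up to time $(1+\sqrt\xi)T$, so $h_t\ge0.99$ throughout. For fixed $1\le a<b$, the times with $a\le h_t\le b$ form an interval of length $\asymp T$. In Sections 4.2 and 4.3, constants depend only on $\theta$ and $\eta_1$.

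**Inputs.** For $b\ge0$ and a linear form $\varphi(v)=\sum_{k=0}^n\varphi_kv_k$, let
$$x(b,\varphi)=\tfrac12(1+\gamma b,\ \varphi_0\ell_0,\dots,\varphi_n\ell_n)\in\mathbb R^{n+2}.$$
Put $w_*=(2,0,\dots,0)$ and write
$$w=w_*+2\gamma(r,p_0,\dots,p_n),\qquad v_k=\ell_kp_k,\qquad u=\sum_{k=0}^n(-1)^kv_k.$$
Then
$$\langle w,x(b,\varphi)\rangle=1+\gamma\big(b+(1+\gamma b)r+\varphi(v)\big).\tag{4.5}$$
In the variables $(r,p)$, iteration (2.1) is the subgradient method with steps $h_t$ for $100\mathcal E_{\mathbf z}/\gamma$.

**Distribution.** We specify weights, meaning probabilities multiplied by $100$. The last column gives the contribution to $100\mathcal E/\gamma$, up to a constant, when predictions at the two noisy inputs exceed $-1$.

| input | weight of $y=1$ | weight of $y=-1$ | contribution |
|---|---|---|---|
| $x(0,0)$ | 26 | 25 | $r_-+25r_+$ |
| $x(0,-u/2)$ | 8 | 4 | $2\lvert2r-u\rvert$ |
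| $x(0,u)$ | 4 | 0 | $4(r+u)_-$ |
| $x(b,0)$, $0<b\le L$ | $db$ | 0 | $\int_0^L(b+(1+\gamma b)r)_-\,db$ |

The remaining inputs represent the function
$$\begin{aligned}H(v)={}&\sum_{k=0}^n\big((v_k)_++3(v_k)_-\big)+2\sum_{k=1}^{n-1}(v_{k+1}-2v_k)_++2(v_0-18)_+\\&+25(u-18.01)_++25u_-.\end{aligned}$$
We call its last two terms the *walls*. For each term $c(\varphi(v)-d)_+$ of $H$, put $\mu'=(1+2d)\mu$ and include the input $x(d/\mu',-\varphi/\mu')$ with label $1$ and weight $c\mu'$. Its contribution is
$$c\big(\varphi(v)-d-(\mu'+\gamma d)r\big)_+.\tag{4.6}$$
Finally, choose $L=33-O(n\mu)$ so that the total weight is $100$.

**Lemma 4.2.** This problem belongs to $\mathcal P_\beta^\circ$ for every $\beta\in(0,1]$.

*Proof.* The first coordinate of each input lies in $[1/2,3/4]$. By (4.4), the other coordinates together have norm at most $2^{-n-1}$. Hence $K(x,x)\le1$, and the noise condition is read off the table.

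The vector $w_*$ predicts exactly $1$ at the noisy inputs and at least $1$ elsewhere. Thus $\mathcal E(w_*)=\mathcal E^*$ and $\mathcal D(\lambda)\le4\lambda$.

For $\varepsilon\ge2^{-n}$, discretizing the first coordinate of $w$ gives a cover of size at most $3/\varepsilon$. For smaller $\varepsilon$, use the volume bound $(3/\varepsilon)^{n+2}$ and $n+2\le2\log(3/\varepsilon)$. ∎

Let $\Omega$ be the following event. Every atom of $\rho$ has frequency within a factor $1\pm\xi$ of its probability, and every set $\{x(b,0):0<b\le b'\}$ has frequency within $\xi$ of its probability.

### 4.3 Computational Error for the Last Iterate

We work on $\Omega$. Let $H_t$ be the sum of the empirical versions of the terms (4.6) at $r=r_t$. When $r_t=O(1)$, it is obtained from $H$ by multiplying coefficients by $1+O(\xi)$ and shifting thresholds by $O(\mu)$. Define
$$e_t=\begin{cases}\mathbf 1\{r_t+u_t\le0\},&r_t\le0,\\ \mathbf 1\{2r_t>u_t\},&r_t>0.\end{cases}$$

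**Lemma 4.3.** We have $\|p(t)\|=O(\sqrt{T\log T})$. There is a time $t_1$ with $1.009\le h_{t_1}\le1.01$ from which on the following statements hold. We have $-2\xi\le u_t\le18.01+2\xi$, the sequence $r_t$ alternates between $[-30,-6]$ and $[4,10]$, and
$$r_{t+1}=\begin{cases}(1-h_t)r_t+(5+4e_t)h_t+O(\xi),&r_t<0,\\ r_t-(21+8e_t)h_t+O(\xi),&r_t>0.\end{cases}\tag{4.7}$$
Moreover, $p(t+1)=p(t)-h_tg_t$, where $\|g_t\|=O(\ell_n)$ and $g_t$ is a subgradient at $p(t)$ of
$$p\mapsto H_t(v)-(4e_t-2+O(\xi))u.\tag{4.8}$$

*Proof.* On $\Omega$, positive labels are in the majority at both noisy inputs, so $w_*$ minimizes $\mathcal E_{\mathbf z}$. Therefore $\|w_t-w_*\|^2\le4+\sum_{i<t}\eta_i^2$, which gives $|r_t|+\|p(t)\|=O(\sqrt{T\log T})$.

Consider the derivative with respect to $r$, up to errors $O(\xi)$. The first row of the table contributes $25$ if $r>0$, and at most $-1$ otherwise. The second contributes a number in $[-8,4]$, the third a number in $[-4,0]$, and the fourth $-\min\{r_-,L\}$. These statements also hold when predictions are at most $-1$. The derivative is thus bounded, at least $12$ for $r>0$, and at most $-6$ for $r\le-10$. Once $h_t\le2$, it takes $o(T)$ steps for $r_t$ to become and remain $O(1)$.

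The terms other than the walls contribute at most $20$ in absolute value to each derivative with respect to $v_k$. So whenever $u_t\notin[-\xi,18.01+\xi]$, the step moves $u$ toward this interval by at least $\ell_n^2$. Every step changes $u$ by $O(\ell_n^2)=o(\xi)$, and $|u|=O(\ell_n\|p\|)$. After $o(T)$ further steps the claimed bound on $u_t$ therefore holds permanently. By (4.5), predictions at the noisy inputs then exceed $-1$. All this happens before $h_t$ reaches $1.01$.

Now let $h_t\le1.01$. For $r>0$ the derivative lies in $[17,29]$, up to $O(\xi)$, so $r_t$ enters $[-30,0]$ within $O(1)$ steps. There the derivative is $r-c+O(\xi)$ with $c\in\{1,5,9\}$, because $2r>u$ and $r+u>0$ cannot both hold. The next value lies in $[1/2,10]$, and the one after it in $[-30,-6]$.

For $r\le-6$ we have $2r<u$, so $c=5+4e_t$ and the next value is at least $4$. For $r\ge4$ we have $r+u>0$, so the derivative is $21+8e_t+O(\xi)$. This proves the alternation and (4.7). In both ranges, the second and third rows together have derivative $2-4e_t+O(\xi)$ in $u$, which gives (4.8). ∎

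The next lemma keeps the unused coordinates near zero. Put $\omega=\xi/\ell_n$. A displacement of $p$ of norm at most $\omega$ changes $v$ by at most $2\xi$ in $\ell^1$ norm.

**Lemma 4.4.** Let $t\ge t_1$ and consider one of these cases.

(a) $e_t=0$, $u_t\ge0$ and $v^\circ=0$.

(b) $e_t=1$ and $v^\circ=(18,0,\dots,0)$.

(c) $4e_t-2=2(-1)^j$ with $1\le j<n$, and $v^\circ=(v_0(t),\dots,v_j(t),0,\dots,0)$, where $v_j(t)\ge-\ell_j\omega$ and $0\le u(v^\circ)\le18.01$.

Let $p^\circ$ correspond to $v^\circ$. Put $D(p)=\|p-p^\circ\|$ in (a) and (b), and $D(p)=\|(p_k)_{k>j}\|$ in (c). Then
$$D(p(t+1))\le\max\{\omega,\ D(p(t))-\ell_0/6\}.$$

*Proof.* Let $\Psi=H-(4e_t-2)u$ and $v=v(t)$. We claim that
$$\Psi(v)-\Psi(v^\circ)\ge\tfrac13\|v-v^\circ\|_1-E,\tag{4.9}$$
with $E=0$ in (a) and (b), and $E=4\ell_j\omega$ in (c).

Case (a) is immediate. In the other cases the walls vanish at $v^\circ$ and can be dropped. Set $j=0$ in (b), and group the coordinates after $v_j$ into consecutive pairs $(a,b)$. For each pair,
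$$2a-2b+2(b-2a)_+\ge2a-2b+\tfrac43(b-2a)=-\tfrac23(a+b).$$
Also $a_++3a_--\frac23a\ge\frac13|a|$, and likewise for $b$. An unpaired last coordinate contributes $a_++3a_-+2a\ge|a|$. Terms linking different groups are nonnegative. In (b), the coordinate $v_0$ contributes at least $|v_0-18|$ to the difference. In (c), the term linking $v_j$ and $v_{j+1}$ contributes at least $-4(v_j)_-\ge-E$. This proves (4.9).

Replacing $\Psi$ by the function in (4.8) changes the difference by $O(\xi\|v-v^\circ\|_1+n\mu)$. Write $D=D(p(t))$. We have $\|v-v^\circ\|_1\ge\ell_0D$, and in (c) even $\|v-v^\circ\|_1\ge100\ell_jD$. If $D\ge\omega/2$, convexity and (4.4) give
$$\langle g_t,p(t)-p^\circ\rangle\ge\ell_0D/5,\qquad\|g_t\|^2=o(\ell_0D).$$
Hence $D(p(t+1))^2\le D^2-\ell_0D/3\le(D-\ell_0/6)^2$. If $D<\omega/2$, one step adds only $O(\ell_n)=o(\omega)$. ∎

**Proposition 4.5.** On $\Omega$, we have $v_k(T)\ge1.9$ for $0\le k<n$.

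*Proof.* Call $t$ a positive or negative time according to the sign of $r_t$.

*Step 1: Reaching a known state.* Suppose that $e_t=0$ at all negative times with $1.005\le h_t\le1.009$. By (4.7), after the first few steps the positive values of $r_t$ are at most $5.4$, and the negative values are below $-15$. Then $u_t>14$ throughout, so $e_t=0$ at positive times too. Lemma 4.4(a) gives $\|v\|_1\le2\xi$ after $o(T)$ steps, a contradiction. So $e_t=1$ at some negative time in this range.

If $e_t=1$ at a negative time with $h_t\ge1$, then $9h_t-O(\xi)\le r_{t+1}\le9.4$. Hence, for a constant $C$,
$$u_{t+1}<18h_t-C\xi\quad\Longrightarrow\quad e_{t+1}=1,\quad r_{t+2}<-19,\quad e_{t+2}=1.\tag{4.10}$$
By Lemma 4.3, the premise holds while $h_t\ge1.001$. Thus $e_t=1$ on an interval of length $\asymp T$. By Lemma 4.4(b), $p$ is within $\omega$ of $(18/\ell_0,0,\dots,0)$ at the end of this interval. It remains so as long as $e_t=1$, and then $|u_t-18|\le2\xi$.

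*Step 2: The switching times.* Let $T_0$ be the first later time with $e_t=0$. By (4.10), this cannot occur until $h_t\le1+O(\xi)$. When $h_t\le1$, (4.7) gives $r_{t+1}\le9h_t+O(\xi)$ at negative times. So the switch has occurred once $h_t\le1-C'\xi$, for a suitable constant $C'$. Consequently
$$T_0=t_0+O(\xi T),$$
and $T_0$ is a positive time. From then on $h_t=1+O(\sqrt\xi)$.

Up to $O(\sqrt\xi)$, the values of $r_t$ starting at $T_0$ are $9,-12,5,-16,5,-16,\dots$. Since $u$ moves by $o(\xi)$ per step, $e_t$ stays $0$ until $u$ falls to $16+O(\sqrt\xi)$, and then switches at a negative time. The values become $-16,9,-20,9,-20,\dots$. Now $e_t$ stays $1$ until $u$ rises to $18+O(\sqrt\xi)$, and then switches at a positive time. This pattern repeats.

Let $T_1<T_2<\cdots$ be the subsequent switching times, and call $[T_{j-1},T_j)$ phase $j$. In phase $j$ we have $4e_t-2=2(-1)^j$.

*Step 3: Motion within a phase.* We prove by induction on $j\le n$ that, for $T_{j-1}\le t\le T_j$,
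$$\|(p_k(t))_{k>j}\|\le\omega,\tag{4.11}$$
$$v_k(t)-v_k(T_{j-1})=\big(2(-1)^{j-k}-1+O(\sqrt\xi)\big)\ell_k^2(t-T_{j-1})+O(\xi),\qquad k\le j,\tag{4.12}$$
and that $T_j-T_{j-1}=(1+O(\sqrt\xi))N_j$. The constants do not depend on $j$.

At time $T_{j-1}$ we have $\|(p_k)_{k\ge j}\|\le\omega$, by Step 1 or by induction. Consider the phase for as long as
$$\begin{gathered}15\le u\le18.005,\qquad v_j\le2.1,\qquad1.9\le v_k\le2.1\quad(1\le k<j),\\ v_0\ge17,\qquad v_0\le18-10^{-4}\ \text{ if }j\ge2.\end{gathered}\tag{4.13}$$
The walls are then inactive, and so are all terms linking two of $v_1,\dots,v_j$.

By (4.8), each step increases $v_j$ by between $\ell_j^2/2$ and $10\ell_j^2$. Thus $v_j\ge-\ell_j\omega$, and Lemma 4.4(c) preserves (4.11). After $O(\xi/\ell_j^2)$ steps we have $v_j>2\xi$, and $(v_j)_+$ is the only active term of $H_t$ involving $v_j$. In phase 1, $v_0$ starts within $\xi$ of $18$ and decreases at a rate $\asymp\ell_0^2$, so $(v_0-18)_+$ is active for only $O(\xi/\ell_0^2)$ steps. These initial effects move the two coordinates by $O(\xi)$. Otherwise only $(v_k)_+$ and the linear term of (4.8) act on $v_k$ for $k\le j$. This gives (4.12).

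Summing (4.12) with alternating signs and using (4.11), we get
$$u_t-u_{T_{j-1}}=(-1)^j\big(2+O(\sqrt\xi)\big)\frac{t-T_{j-1}}{N_j}+O(n\xi).$$
By Step 2, the phase ends after $(1+O(\sqrt\xi))N_j$ steps, provided that (4.13) persists.

To check this, note that $v_k$ rises during phase $k\ge1$ from $O(\xi)$ to $\ell_k^2N_k+o(1)$, where $\ell_k^2N_k\in[1.99,2]$. All later phases together move it by at most
$$(3+o(1))\ell_k^2\sum_{i>k}N_i+O(n\xi)<10^{-3}.$$
The coordinate $v_0$ falls by between $5\cdot10^{-4}$ and $10^{-3}$ in phase 1, and later moves by less than $10^{-7}$. Finally, $u$ stays within $o(1)$ of $[16,18]$. So (4.13) holds with a fixed margin at the start of the phase and at every time reached. One step changes these quantities by $o(1)$, so it cannot fail. This completes the induction.

*Step 4: Locating time $T$.* By (4.4), we have $T_j=t_0+\sum_{i=1}^jN_i+O(\xi T)$ and $\xi T=o(N_n)$. Hence
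$$T_{n-1}=T-(\tfrac12+o(1))N_n,\qquad T_n=T+(\tfrac12+o(1))N_n<(1+\sqrt\xi)T.$$
Time $T$ lies in phase $n$, and (4.13) gives the claim. ∎

### 4.4 Upper Bounds for the Average and the Last Iterate

**Lemma 4.6.** Let $K(x,x)\le1$, and let the step sizes be positive and nonincreasing. Put $S_k=\sum_{t=k}^T\eta_t$ and $M_k=S_k^{-1}\sum_{t=k}^T\eta_t\mathcal E_{\mathbf z}(f_t)$. For every $f\in\mathcal H_K$,
$$M_1\le\mathcal E_{\mathbf z}(f)+\frac{\|f\|_K^2+Q}{2s},\qquad\mathcal E_{\mathbf z}(f_T)\le M_1+\frac1{2\eta_T}\sum_{k<T}\frac{\eta_k^2}{T-k}.$$

*Proof.* Convexity gives
$$2\eta_t(\mathcal E_{\mathbf z}(f_t)-\mathcal E_{\mathbf z}(f))\le\|f_t-f\|_K^2-\|f_{t+1}-f\|_K^2+\eta_t^2.$$
Summation proves the first bound. Summing from $k$ with $f=f_k$ gives $M_k-\mathcal E_{\mathbf z}(f_k)\le\eta_k/2$. Therefore
$$M_{k+1}-M_k=\frac{\eta_k}{S_{k+1}}\big(M_k-\mathcal E_{\mathbf z}(f_k)\big)\le\frac{\eta_k^2}{2(T-k)\eta_T}.$$
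Sum over $k<T$ and use $M_T=\mathcal E_{\mathbf z}(f_T)$. ∎

## 5 Sample Error and Finite Sample Bounds

### 5.1 Sample Errors

Here the step sizes are deterministic, positive and nonincreasing.

**Lemma 5.1.** If $K(x,x)\le1$, then for every $t\le T$,
$$\mathbb E[\mathcal E(f_t)-\mathcal E_{\mathbf z}(f_t)]\le5s/m+8Q/s.$$

*Proof.* Let $g_{\mathbf z}(f)$ be the subgradient used in (2.1), and let $g(f)$ be its expectation. Following [12], let $\bar f_t$ be the deterministic iteration driven by $g$, and put $d_t=f_t-\bar f_t$. Monotonicity of $g_{\mathbf z}$ gives
$$\|d_{t+1}\|_K^2\le\|d_t\|_K^2+2\eta_t\|g_{\mathbf z}(\bar f_t)-g(\bar f_t)\|_K\|d_t\|_K+4\eta_t^2.$$
Since $\mathbb E\|g_{\mathbf z}(\bar f_t)-g(\bar f_t)\|_K^2\le1/m$, the number $B^2=\max_{t\le T}\mathbb E\|d_t\|_K^2$ satisfies $B^2\le2sB/\sqrt m+4Q$. Thus $B^2\le4s^2/m+8Q$.

Let $\chi_j$ be independent uniform signs. We use the contraction inequality of [13]: for any functional $J$ and $1$-Lipschitz maps $\phi_j$,
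$$\mathbb E_\chi\sup_d\Big\{J(d)+\sum_j\chi_j\phi_j(d(x_j))\Big\}\le\mathbb E_\chi\sup_d\Big\{J(d)+\sum_j\chi_jd(x_j)\Big\}.$$
With $Z=\mathcal E-\mathcal E_{\mathbf z}$, symmetrization and contraction give
$$\mathbb E\sup_{d\in\mathcal H_K}\Big\{Z(\bar f_t+d)-Z(\bar f_t)-\frac{\|d\|_K^2}s\Big\}\le2\,\mathbb E\sup_{d\in\mathcal H_K}\Big\{\frac1m\sum_j\chi_jd(x_j)-\frac{\|d\|_K^2}{2s}\Big\}\le\frac sm.$$
As $\mathbb EZ(\bar f_t)=0$, we obtain $\mathbb EZ(f_t)\le s/m+B^2/s$. ∎

**Lemma 5.2.** For each $m\ge2$ there is a problem, belonging to every $\mathcal P_\beta$, such that
$$\mathbb E[\mathcal E(f_T)-\mathcal E^*]\ge c\min\{1,s/m\}\qquad\text{for all }T\ge2,$$
with an absolute constant $c>0$.

*Proof.* Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_m$. Let the input be uniform on $\{(\mathbf e_0+\mathbf e_i)/\sqrt2:1\le i\le m\}$, and let $\rho(1|x)=2/3$. The Bayes rule is $\sqrt2\,\mathbf e_0$, so $\mathcal D(\lambda)\le2\lambda$. A prediction $a$ has conditional excess risk at least $|a-1|/3$.

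Let $n^\pm$ count the inputs observed exactly once, with label $\pm1$. Inputs of the same kind share a prediction $a^\pm$. The difference $a^+-a^-$ never decreases. It grows by at least $\eta_t/(2m)$ at step $t$, unless $a^+>1$ and $a^-\le-1$. Hence
$$\mathcal E(f_T)-\mathcal E^*\ge\frac{\min\{n^+,n^-\}}{3m}\min\Big\{2,\frac s{4m}\Big\}.$$
Finally, $\min\{n^+,n^-\}\ge n^+n^-/m$, and
$$\mathbb E[n^+n^-]=\tfrac29(m-1)^2(1-2/m)^{m-2}\ge c'm^2.\qquad∎$$

### 5.2 Deriving the Main Results

*Proof of Theorem 3.3.* By Hoeffding's inequality, the five frequencies are within $c_0$ of their listed values with probability at least $1-10e^{-cm}$. By Markov's inequality, the frequency of $x^\dagger$ exceeds $c_0\delta$ with probability at most $0.1$. On a regular sample, Lemma 4.1 and $T\le1/(10\epsilon^2)$ give $\Gamma_t\ge0.8R$ for $t\le T$.

For (i), inequality (4.3) gives $\mathcal E(f_t)-\mathcal E^*\ge\epsilon\Gamma_t/100\ge\delta/200$.

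For (ii), steps in $[0,1]$ change $r$ by at most $0.3$. When $A=\emptyset$ in the proof of Lemma 4.1, the table also gives $0\le\Delta v\le\epsilon\Delta r$. By induction and (4.2), until $r_t$ first reaches $-0.3$ we have $A=\emptyset$, $r_t\ge-1$ and $R\le v_t\le R+\epsilon$. From then on, Lemma 4.1 gives $|r_t|\le0.3$ and $v_t\ge\Gamma_t-\epsilon\ge0.79R$. In both periods,
$$f_t(x^\dagger)=\tfrac12\big(1+r_t-3(1-v_t/R)\big)\ge0.$$
Every convex combination therefore misclassifies $x^\dagger$, which has probability $c_0\delta/10$. ∎

*Proof of Corollary 3.4.* Place three-point problems with $\delta_k=2^{-k}\delta_0$, $k\ge1$, in mutually orthogonal planes. Give the $k$th plane probability $\pi_k=(2^\iota-1)2^{-\iota k}$. It contributes two eigenvalues of size at most $\pi_k$. Using zero or one of the two comparison vectors of (4.1) in each plane, we get
$$\mathcal D(\lambda)\le\sum_k\min\{\pi_k,4\lambda\}+\sum_k\min\{2\delta_k,8\lambda\delta_k^{1-1/\beta}\}=O(\lambda^\beta).$$
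In each plane, (2.1) is the three-point iteration on a subsample, with rescaled steps. With probability tending to one, all planes with $\pi_k\ge m^{-1/2}$ have regular subsamples, and the first plane with $\pi_k\le m^{-2}$ receives no data.

Given $t$, take the least $k$ with $t\le\delta_k^{-1-1/\beta}/10$. Then $\delta_k\asymp t^{-\beta/(1+\beta)}$. If $\pi_k\ge m^{-1/2}$, this plane contributes excess risk at least $\pi_k\delta_k/200\asymp\delta_k^{1+\iota}$. Otherwise $\delta_k^{1+\iota}=O(m^{-2})$, and the plane without data contributes order $m^{-2}$. ∎

*Proof of Theorem 3.5.* The problem of Section 4.2 has $O(n)$ atoms, each of probability at least $\mu/100$. For $m\ge\sqrt T$ we have $m\mu\xi^2\ge cT^{2\sigma}$. Chebyshev's inequality for the atoms, and the Dvoretzky–Kiefer–Wolfowitz inequality for the continuous part, give $\mathbb P(\Omega)\ge1-T^{-\sigma}$ for large $T$.

For $k<n$, consider the input representing $(v_k)_+$. It has label $1$, probability $\mu/100$, and zero loss under $w_*$. On $\Omega$, Proposition 4.5 shows that $f_T$ takes there the value
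$$1+\gamma r_T-\gamma v_k(T)/\mu\le1-1.5\gamma/\mu.$$
Since $w_*$ minimizes every conditional risk,
$$\mathcal E(f_T)-\mathcal E^*\ge n\gamma/100\ge cT^{-\theta}\log T.$$
If $\theta<1/2$, then $\mu=\gamma$ and all these $n$ inputs are misclassified. ∎

*Proof of Theorem 3.6.* Average (3.1) over $t$, apply Lemmas 4.6 and 5.1, and minimize over $f$. For deterministic, positive, nonincreasing steps this gives
$$\mathbb E[\mathcal E(a_T)-\mathcal E^*]\le\frac1s\sum_{t\le T}\eta_t\,\mathbb E[\mathcal E(f_t)-\mathcal E^*]\le\mathcal D\Big(\frac1{2s}\Big)+\frac{9Q}s+\frac{5s}m.\tag{5.1}$$
For $f_T$ the same bound holds with the last term of Lemma 4.6 added. When $\eta_t=\eta_1t^{-\theta}$, splitting that sum at $T/2$ shows that it is $O(Q/s+\eta_T\log T)$. Also $s\asymp T^{1-\theta}$ and $Q/s=O(1/s+\eta_T\log T)$. The upper bound follows.

For the first term of the lower bound, use the three-point problem with $\delta=\min\{\delta_0,s^{-\beta}\}$. For every sample $|v_{t+1}-v_t|\le\eta_t\epsilon/4$, and $\epsilon s\le R$. Thus $v_T\ge3R/4$, and (4.3) gives excess risk at least $\delta/200$.

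The second term is dominated by the first if $\theta>1/2$ or if $T$ is bounded. Otherwise $m\ge T^{1-\theta}\ge\sqrt T$, and Theorem 3.5 applies. Lemma 5.2 gives the third term.

The first two examples lie in $\mathcal P_\beta^\circ$. For $T\le m$ the second term dominates the third, which proves the last assertion. ∎

*Proof of Corollary 3.7.* By Lemma 5.2, times with $T^{1-\theta}>m$ have worst-case excess risk bounded away from zero. It remains to minimize the expression in Theorem 3.6. If $\theta>\beta/(1+\beta)$, the first term dominates the second, and the optimum is $T^{1-\theta}\asymp m^{1/(1+\beta)}$. Otherwise the second dominates the first, and the optimum is $T\asymp m\log m$. ∎

## 6 Conclusions

For the hinge loss, the worst-case number of subgradient iterations is determined by the approximation exponent alone. Massart noise, a two-dimensional kernel and ideal step sizes leave it unchanged. With polynomially decaying steps, the logarithm in the last-iterate bound is part of the true learning curve.

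Both effects come from oscillation across the kink of the loss, which is exactly where the Bayes rule places the predictions at noisy inputs. To convert low noise or low capacity into a worst-case computational gain, one has to change the directions of the iteration or the loss.
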